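\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newtheorem{rmkn}{Remark}

\title{On the Universal Approximation of Deep Feedforward ReLU Networks:
A Short Proof by Pleating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The final theorem of \citet{Huang2026} states that a ReLU network of any
prescribed depth $\Phi\ge2$ can approximate every continuous function on the
unit square, and gives the count $\Theta\ge2\zeta^{1/2}+2\Phi-1$ for the units
of a solution with $\zeta$ linear pieces. This paper proves the theorem by one
explicit formula, with equality attained in the count. The square is cut into
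horizontal strips, the function is interpolated along the middle of each strip,
and the interpolants are tilted alternately up and down. Neighbouring
interpolants then meet along a broken line, which costs a single unit. The proof
uses only uniform continuity and a telescoping sum. It is also shown that the
count is not a lower bound for arbitrary networks, but that its leading term
cannot be reduced for generic approximants of this kind.
\end{abstract}

\section{Introduction}
The deductive part of \citet{Huang2026} ends with its theorem 33, a
universal-approximation theorem on $[0,1]^2$ in which about $2\zeta^{1/2}$ units
produce $\zeta$ linear pieces. This paper proves that theorem in about a page,
without using any of the results that precede it or any other approximation
theorem.

\subsection{Background}
The argument of \citet{Huang2026} starts from an approximant on a rectangular
grid, taken from \citet{Huang2024}. It inserts units one at a time, tests three
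conditions after each insertion, and moves units to deeper layers when a test
fails. It relies on adjacent paths, influence coefficient vectors, strict partial
orders and a continuity-restriction principle. Its first step also needs repair,
since continuous functions that are affine on the cells of a rectangular grid
cannot approximate $xy$ (proposition 1). We keep the geometric picture of that
paper, in which one layer draws vertical lines and the next draws bent horizontal
ones.

Density alone is classical. The usual proofs rest on the Hahn--Banach or the
Stone--Weierstrass theorem \citep{Cybenko1989,Leshno1993,Pinkus1999}. Among
recent direct proofs, \citet{Monico2024} treats three sigmoidal hidden layers by
three separation lemmas and an argument by contradiction, and \citet{Sung2026}
treats two hidden layers, ReLU included, by averaging over rotations, separation
lemmas and a Tietze-type iteration. These results hold in every dimension, but
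they do not relate the number of units to the number of pieces. Constructions
from finite-element basis functions \citep{He2020} spend units on every node of
a mesh, which gives order $\zeta$ rather than $\zeta^{1/2}$.

Square-root counts are known for fitting finite data sets
\citep{HuangGB2003,Yun2019}. The constructions closest to ours are those of
\citet{Shen2019} and \citet{Daubechies2022}. We take from them the idea that one
layer supplies all broken lines with given knots, so that each unit of the next
layer can store a whole row of data. The latter work is univariate. The former
corrects residuals inductively and, for several variables, uses three hidden
layers and an integral norm. Approximating a surface by a pleated one is a
familiar idea in origami design (e.g., \citealp{Dudte2016}).

\subsection{Research Methodology}
On a thin horizontal strip, $f(x,y)$ is close to a broken line in $x$. The only
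difficulty is to pass continuously from one strip to the next at the cost of one
unit. We give consecutive strips opposite slopes in $y$, just steep enough to
force their graphs to cross between the middles of the two strips, and we switch
from one graph to the other at the crossing. One ReLU performs this switch. There
is no exceptional set to control and no iteration.

\subsection{Paper Organization}
Section 2 gives the definitions. Section 3 recalls the formula for a broken line.
Section 4 proves the theorem and examines the count of units. Section 5 is a
discussion. Besides the definitions, the proof of the theorem needs only equation
\ref{eq:broken}; none of the propositions is used in it.

\section{Partition of Input Space}
Section 2.1 fixes the model and the quantities to be counted. Section 2.2 explains
why the lines of a rectangular grid have to be moved.

\subsection{Preliminaries}
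Write $\sigma(t)=\max\{t,0\}$, applied entrywise to vectors, and $U=[0,1]^2$.

\begin{dfn}[Network]
A network of depth $\Phi$ maps an input $\boldsymbol{x}^{(0)}$ to
$\boldsymbol{w}^T\boldsymbol{x}^{(\Phi)}$, where
\[
\boldsymbol{x}^{(k)}=\sigma\big(W_k^T\boldsymbol{x}^{(k-1)}+\boldsymbol{b}_k\big)
\in\mathbb{R}^{m_k},\qquad k=1,\dots,\Phi,
\]
and the weights and biases are arbitrary real numbers. Its number of units is
$\Theta=m_1+\dots+m_\Phi$. As in \citet{Huang2026}, the output has no bias.
\end{dfn}

\begin{dfn}[Regions and linear pieces]
A point activates a unit if the output of the unit is positive there. A region is
the closure of a class of points of $U$ that activate the same units. The linear
pieces of a continuous piecewise linear function are the distinct affine
functions with which it agrees on nonempty open sets.
\end{dfn}

The units counted in theorem 33 of \citet{Huang2026} are those of the following
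type of network. Section 4.2 deals with arbitrary networks.

\begin{dfn}[Grid solution]
A network on $U$ is a grid solution of order $M$ if:
\begin{itemize}
\item[(a)] it contains an initial path, that is, $2\Phi+1$ units activated by all
of $U$, three in the last hidden layer and two in each of the others;
\item[(b)] its regions are the $M^2$ cells formed by $M-1$ disjoint curves joining
the bottom and top of $U$ and $M-1$ disjoint curves joining its left and right
sides, and each curve has a unit of its own whose activation changes across it.
\end{itemize}
\end{dfn}

\subsection{Limitation of Rectangular Grids}
\begin{prp}[Rectangular grids are not enough]
Let $s$ be continuous on $U$ and affine on each cell of a partition by finitely
many vertical and horizontal lines. Then $\max_U|s(x,y)-xy|\ge1/4$.
\end{prp}
\begin{proof}
On a cell $[a,b]\times[c,d]$ we have $s(a,c)-s(b,c)-s(a,d)+s(b,d)=0$. Summing over
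the cells gives $s(0,0)-s(1,0)-s(0,1)+s(1,1)=0$. The same expression for $xy$
equals $1$, so the error at some corner is at least $1/4$.
\end{proof}

\section{Univariate Function Approximation}
This section records the one fact about ReLUs that is needed later. A
\textsl{broken line} with knots $0=x_0<x_1<\dots<x_M=1$ is a continuous function
$g$ on $[0,1]$ that is affine on each $[x_i,x_{i+1}]$, say with slope $a_i$.
Comparing slopes and the values at $0$ shows that
\begin{equation}\label{eq:broken}
g(x)=g(0)+a_0x+\sum_{i=1}^{M-1}(a_i-a_{i-1})\,\sigma(x-x_i).
\end{equation}

\begin{rmk}
This formula already gives the univariate solution of \citet[theorem
30]{Huang2026}. Approximate a continuous function by a broken line with $\zeta$
intervals. Put a unit with output $x+1$ in every layer, and add to the last layer
the constant unit $1$ and the $\zeta-1$ units $\sigma(x-x_i)$. The total is
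$\Phi+\zeta$.
\end{rmk}

\section{Multivariate Function Approximation}
Section 4.1 states and proves the theorem. Section 4.2 shows how much of its count
remains necessary when the form of the network is unrestricted.

\subsection{A Pleated Solution of Universal Approximation}
\begin{thm}[Universal approximation with the count of units]
Let $f:U\to\mathbb{R}$ be continuous, $\varepsilon>0$ and $\Phi\ge2$. Let $M$ be a
positive integer such that
\begin{equation}\label{eq:M}
|f(p)-f(q)|<\varepsilon/2\quad\text{for all }p,q\in U
\text{ with }\|p-q\|_\infty\le1/M;
\end{equation}
by uniform continuity, every sufficiently large $M$ qualifies. Then there is a
continuous piecewise linear function $s$ with exactly $\zeta=M^2$ linear pieces
such that $|s-f|<\varepsilon$ on $U$, and such that $s$ is realized by a grid
solution of order $M$ and depth $\Phi$ with $\Theta$ units if and only if
\begin{equation}\label{eq:count}
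\Theta\ge2\zeta^{1/2}+2\Phi-1.
\end{equation}
\end{thm}

\begin{proof}
\textbf{The function.} Put $\delta=\varepsilon/2$, $x_i=i/M$ and
$y_j=(j+\frac12)/M$. All broken lines below have knots $x_0,\dots,x_M$. For
$0\le j<M$, let $g_j$ be the broken line with $g_j(x_i)=f(x_i,y_j)$. A value of a
broken line is a convex combination of its values at the two neighbouring knots,
so condition \ref{eq:M} gives, for $(x,y)\in U$,
\begin{equation}\label{eq:close}
\begin{aligned}
|g_j(x)-g_{j-1}(x)|&<\delta&&\text{if }j\ge1,\\
|g_j(x)-f(x,y)|&<\delta&&\text{if }|y-y_j|\le1/M.
\end{aligned}
\end{equation}
These strict inequalities on compact sets survive a small change of the values
$g_j(x_i)$. We may therefore assume that the $M^2$ slopes of $g_0,\dots,g_{M-1}$
are all different.

Tilt the $g_j$ in alternating directions:
\[
P_j(x,y)=g_j(x)+(-1)^j\delta M\,(y-y_j).
\]
Since $y_j+y_{j-1}=2j/M$, for $1\le j<M$ we have
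\begin{equation}\label{eq:diff}
P_j-P_{j-1}=(-1)^j\,2\delta M\big(y-h_j(x)\big),\qquad
h_j:=\frac jM-(-1)^j\,\frac{g_j-g_{j-1}}{2\delta M}.
\end{equation}
Each $h_j$ is a broken line. Define
\begin{equation}\label{eq:s}
s(x,y)=P_0(x,y)+2\delta M\sum_{j=1}^{M-1}(-1)^j\,\sigma\big(y-h_j(x)\big).
\end{equation}

\textbf{Error and pieces.} Put $h_0=0$ and $h_M=1$. By inequalities
\ref{eq:close}, $|h_j-j/M|<1/(2M)$, that is,
\begin{equation}\label{eq:order}
y_{j-1}<h_j(x)<y_j\qquad(0\le j\le M).
\end{equation}
So the graphs of the $h_j$ cut $U$ into $M$ strips $h_k(x)\le y\le h_{k+1}(x)$,
where $0\le k<M$. On the $k$th strip, the terms of equation \ref{eq:s} with $j>k$
vanish, and those with $j\le k$ equal $P_j-P_{j-1}$. Hence $s=P_k$ there. Also
$|y-y_k|<1/M$ on this strip, so
\[
|s-f|\le|g_k(x)-f(x,y)|+\delta M\,|y-y_k|<2\delta=\varepsilon.
\]
The lines $x=x_i$ cut the strips into $M^2$ trapezoids. On each of them $s$ is
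affine, and no two have the same slope in $x$. Thus $\zeta=M^2$.

\textbf{The network.} Choose $C$ with $g_0+C>0$. Take units with the following
outputs, where $1\le i,j\le M-1$ and the first row is absent if $\Phi=2$:
\[
\begin{array}{l|l|l}
\text{layer}&\text{initial path}&\text{other units}\\ \hline
1,\dots,\Phi-2& x+1,\quad y+1&\\
\Phi-1& x+1,\quad y+1&\sigma(x-x_i)\\
\Phi& g_0(x)+C,\quad y+1,\quad 1&\sigma\big(y-h_j(x)\big)
\end{array}
\]
The entries of the middle column are positive on $U$, so $\sigma$ leaves them
unchanged. Every entry is therefore $\sigma$ of an affine function of the
preceding layer; for the last row, apply equation \ref{eq:broken} to $g_0$ and
the $h_j$. By equation \ref{eq:s}, $s$ is a linear combination of the last row.
The regions are the $M^2$ trapezoids, so this is a grid solution, and it has
\[
(2\Phi+1)+2(M-1)=2\zeta^{1/2}+2\Phi-1
\]
units. Every larger $\Theta$ is reached by adding constant units with zero output
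weights. No smaller $\Theta$ is possible, because the $2(M-1)$ units of the curves
change their activation and so lie outside the initial path.
\end{proof}

\noindent\textbf{Example}. For $f(x,y)=xy$, before the small change of values, we
get $g_j(x)=xy_j$ and $h_j(x)=j/M-(-1)^jx/(2\delta M^2)$. The horizontal lines of
the grid are turned slightly, in alternating directions, and this removes the
obstruction of proposition 1.

\begin{rmkn}
The partition can be made as close to the square grid as desired, even relative to
the size of a cell. Given $0<\eta<1$, choose $M$ so that condition \ref{eq:M}
holds with $\eta\varepsilon/2$ on the right, and keep $\delta=\varepsilon/2$. Then
inequalities \ref{eq:close} can be kept with $\eta\delta$ on the right, and
$|h_j-j/M|<\eta/(2M)$. This is the slightly modified standard partition sought in
\citet{Huang2026}.
\end{rmkn}

\begin{rmkn}
The proof is quantitative. If $|f(p)-f(q)|\le L\|p-q\|_\infty$, any
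$M>2L/\varepsilon$ qualifies, so at most $4L/\varepsilon+2\Phi+1$ units give
uniform error less than $\varepsilon$.
\end{rmkn}

\subsection{Number of Units for Arbitrary Networks}
\citet{Huang2026} obtains inequality \ref{eq:count} by counting the units of a
particular solution; the remark after theorem 31 there makes the same point about
the univariate count. The inequality cannot be read as a bound on all networks, as
the sawtooth example of \citet{Telgarsky2016} shows.

\begin{prp}[No lower bound for all networks]
For each $\Phi\ge2$, some function on $U$ with $2^\Phi$ linear pieces is realized
exactly by a network of depth $\Phi$ with $2\Phi$ units. This number violates
inequality \ref{eq:count} for every $\zeta\ge1$.
\end{prp}
\begin{proof}
The map $T(t)=2\sigma(t)-4\sigma(t-\frac12)$ uses two units and sends each half of
$[0,1]$ affinely onto $[0,1]$. Apply it $\Phi$ times to $x$.
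\end{proof}

For generic approximants of theorem 1, however, the term $2\zeta^{1/2}$ is needed
whatever the network.

\begin{prp}[Necessity of the leading term]
The function $s$ of theorem 1 can be chosen so that every network realizing it, of
any depth, has $\Theta\ge2\zeta^{1/2}-2$ units.
\end{prp}
\begin{proof}
In the proof of theorem 1, the vector $\boldsymbol{v}=(g_j(x_i))$ may be chosen
freely in a nonempty open subset of $\mathbb{R}^{M(M+1)}$. By inequality
\ref{eq:order}, the point $(x_i,y_j)$ lies in the $j$th strip, so
$s(x_i,y_j)=g_j(x_i)$.

Fix a depth $D$ and widths $m_1,\dots,m_D$ with sum $\Theta\le2M-3$, and put
$m_0=2$ and $m_{D+1}=1$. The number of weights is
\[
\sum_{k=0}^{D}m_km_{k+1}
\le\Big(\sum_{k\text{ even}}m_k\Big)\Big(\sum_{k\text{ odd}}m_k\Big)
\le\frac{(\Theta+3)^2}{4}\le M^2<M(M+1).
\]
Since $\sigma(ct)=c\sigma(t)$ for $c>0$, we can rescale the units so that every
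bias is $-1$, $0$ or $1$, without changing the output. For each such choice of
biases, the vector of outputs at the points $(x_i,y_j)$ is a locally Lipschitz
function of fewer than $M(M+1)$ weights. Its range therefore has measure zero in
$\mathbb{R}^{M(M+1)}$. There are only countably many choices of depth, widths and
biases, so $\boldsymbol{v}$ can be taken outside all these ranges.
\end{proof}

\section{Discussion}
Equation \ref{eq:s} delivers the partition and the function together. Continuity
holds automatically because $s$ is written with ReLUs, and the single inequality
\ref{eq:order} controls both the order of the curves and the error. The alternating
slopes are the price of this economy: $s$ approximates the values of $f$, but in
general not its derivatives.

Like theorem 33 of \citet{Huang2026}, theorem 1 concerns two input variables. A
remark in that paper proposes the count $n\zeta^{1/n}+1+n(\Phi-1)$ for $n\ge3$
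variables, and we make no claim about it. At fixed depth, $O(M)$ units carry only
$O(M^2)$ weights. By the argument of proposition 3, for large $M$ they cannot
interpolate $M^n$ free values when $n\ge3$, so that case would need a different
construction.

\end{document}
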